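\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill\IEEEQED}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fiid}{\mathcal{F}_{\mathsf{SW}}^{\mathsf{iid}}}
\newcommand{\gT}{\mathsf{T}}
\newcommand{\gF}{\mathsf{F}}

\begin{document}

\title{The Han--Kobayashi Classification for Any Number of Terminals: A Solution up to Polynomially Many Inputs, and Hardness of the Exact Problem}
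\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Kobayashi asked which functions of $L$ separately encoded sources have the Slepian-Wolf region as their computation region for every positive i.i.d.\ source, and answered the question for $L=2$. We treat arbitrary $L$ and arbitrary finite alphabets. A recursive conditional independence condition, which we call separability, is sufficient. We prove that it is also necessary up to polynomially many inputs: every function with the Han--Kobayashi property becomes separable once at most $300L^{18}$ of its inputs are given values of their own. The bound does not depend on the alphabets. We then show that the exact classification is $\Pi_2^p$-hard when $L$ is part of the instance and the function is specified by listing its pairs of inputs with equal values, even for binary alphabets. In that model, neither answer has efficiently verifiable certificates unless $\mathsf{NP}=\mathsf{coNP}$.
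\end{abstract}

\section{Introduction}

Suppose that $L$ terminals observe correlated sources and encode them separately, and that a decoder must compute a function of the sources symbol by symbol. The decoder can always recover the sources first, so the Slepian-Wolf (SW) region \cite{SW,Cover} is achievable. K\"orner and Marton \cite{KM} showed that linear codes can do better. Han and Kobayashi \cite{HK} then asked for a description of the class $\Fiid$ of functions for which the SW region is optimal for every i.i.d.\ source of full support.

For two terminals they found one: a function is in $\Fiid$ exactly when its rows are distinct, its columns are distinct, and no two inputs that differ at both terminals have the same value. For more terminals they gave a necessary condition and two sufficient conditions, which do not meet. Watanabe \cite{Wat} enlarged the sufficient side by applying conditional independence recursively. Extending \cite{KW15}, he also solved the corresponding problem for the larger class of smooth sources. For i.i.d.\ sources he left the classification open, and asked which of the two sides is loose.

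This paper addresses two questions for general $L$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item The sufficient conditions of \cite{HK,Wat} all rest on conditional independence. Is there a substantially different family of functions for which the SW region is always optimal?
\item The known conditions ask for an explicit object, either a decomposition of the function or an offending pair of inputs. Can a condition of this kind describe $\Fiid$ exactly?
\end{enumerate}

We answer the first question in the negative. Call a function \emph{separable} if conditional independence can be applied to every set of terminals (Definition~\ref{def:separable}). Separable functions are in $\Fiid$. Our main result, Theorem~\ref{thm:main}, says that every function in $\Fiid$ becomes separable when at most $300L^{18}$ of its inputs are given values of their own. This holds for all finite alphabets. The exceptional inputs are therefore a vanishing fraction of the domain both when the alphabets grow with $L$ fixed and when the number of binary terminals grows.

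The exceptional inputs cannot be ignored, and they answer the second question. Theorem~\ref{thm:hard} shows that deciding membership in $\Fiid$ is $\Pi_2^p$-hard for functions of $L$ binary sources that are specified by a list of at most $L$ pairs of inputs with equal values. Unless $\mathsf{NP}=\mathsf{coNP}$, neither membership nor non-membership is then equivalent to the existence of an object that can be checked in time polynomial in the length of the list. This statement concerns unbounded $L$ and the list description. We do not obtain an exact classification for a fixed $L\ge3$, and the hardness result does not exclude one.

Our coding scheme is a multi-letter form of the Ahlswede-Han scheme \cite{AH}. Each encoder reveals its block of symbols, except that it may confuse two designated blocks. Multi-letter Ahlswede-Han codes with two-element cells were used for the binary modulo-sum by Kakishima and Watanabe, as described in \cite{TW}. Tsujino and Watanabe \cite{TW} used them to determine, for that function of two terminals, all sources for which the SW region is optimal. With many terminals, we must also prevent every proper subset of the encoders from being confused on its own. The main step of this paper is a random selection argument that does so for all subsets at once, with only polynomially many pairs to choose from.

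On the converse side, we use the symbol replacement argument of \cite{KW16,Wat}. We combine it with a degradation argument of the kind known for the modulo-sum \cite[Problem 16.23]{CK}; see also \cite{NW}. Degradation includes conditional independence as a special case, and it allows the split of the terminals to depend on the source. The resulting alternation, ``for every source there is a split,'' is what we use to encode quantified Boolean formulas.

\subsection*{Organization of Paper}

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:overview} illustrates the approach with two examples. Section~\ref{sec:general} proves a general converse and a general coding theorem. Section~\ref{sec:class} derives the classification up to few inputs, and Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:conclusion} states what remains open.

\subsection*{Notations}

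We write $\cL=\{1,\ldots,L\}$ with $L\ge2$. For $\cA\subseteq\cL$, we put $\cA^c=\cL\setminus\cA$, $\cX_\cA=\prod_{\ell\in\cA}\cX_\ell$ and $x_\cA=(x_\ell:\ell\in\cA)$. Elements of $\cX_\cL$ are called inputs or points, and bold letters denote blocks of points. All alphabets are finite, $h$ is the binary entropy function, and logarithms are to base $2$.

\section{Problem Formulation}\label{sec:problem}

Let $f:\cX_\cL\to\mathcal{V}$, and let $X_\cL^n$ be i.i.d.\ with a distribution $P$ that is \emph{positive}, i.e., $P(x)>0$ for all $x\in\cX_\cL$. In a code of length $n$, terminal $\ell$ sends a message $M_\ell\in\mathcal{M}_\ell$ that is a function of $X_\ell^n$. From all the messages, the decoder estimates $(f(X_{\cL,1}),\ldots,f(X_{\cL,n}))$.

\begin{definition}
The region $\cR(P|f)$ consists of the tuples $(R_\ell:\ell\in\cL)$ for which some sequence of codes has block error probability tending to $0$ and $\limsup_n\frac1n\log|\mathcal{M}_\ell|\le R_\ell$ for all $\ell$. The SW region $\cR_{\mathsf{SW}}(P)$ is given by
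\begin{align}
\sum_{\ell\in\cA}R_\ell\ge H(X_\cA|X_{\cA^c}),\qquad\cA\subseteq\cL .
\end{align}
The class $\Fiid$ consists of the functions $f$ with $\cR(P|f)=\cR_{\mathsf{SW}}(P)$ for every positive $P$.
\end{definition}

The sources themselves can be recovered at all rates in $\cR_{\mathsf{SW}}(P)$ \cite{SW,Cover}, so $\cR_{\mathsf{SW}}(P)\subseteq\cR(P|f)$ always holds. Following \cite{Wat}, the \emph{projection} of $f$ to $\cA$ is
\begin{align}
f_\cA(x_\cA)=\big(f(x_\cA,c):c\in\cX_{\cA^c}\big),\qquad f_\cL=f .
\end{align}

\begin{definition}[Collision]
An \emph{$\cA$-collision} is a pair $(a,b)$ of distinct points with $a_{\cA^c}=b_{\cA^c}$ and $f_\cA(a_\cA)=f_\cA(b_\cA)$. Its \emph{difference set} is $\cD(a,b)=\{\ell:a_\ell\ne b_\ell\}$. Collisions are \emph{disjoint} if no two of them have a point in common. The graph $G_\cA^{K}(f)$ has vertex set $\cA$, and joins $u\neq v$ if there are $K$ disjoint $\cA$-collisions whose difference sets contain both $u$ and $v$.
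\end{definition}

An $\cL$-collision is simply a pair of inputs with the same value. If $\cA'\subseteq\cA$, every $\cA'$-collision is an $\cA$-collision.

\begin{definition}[Separable Function]\label{def:separable}
A function $f$ is \emph{separable} if $f_{\{\ell\}}$ is injective for every $\ell$ and $G^1_\cA(f)$ is disconnected for every $\cA$ with $|\cA|\ge2$.
\end{definition}

For $L=2$, this is the condition of Han and Kobayashi.

\begin{definition}[Isolation]
For $\cE\subseteq\cX_\cL$, the function $f^{\cE}$ agrees with $f$ outside $\cE$ and gives each point of $\cE$ a new value, shared with no other point.
\end{definition}

\section{An Overview of the Approach}\label{sec:overview}

The following two functions have the same graphs $G^1_\cA$ and satisfy the necessary condition of \cite{HK}. They lie on different sides of the classification.

\begin{example}\label{ex:one}
Let $f$ be defined on $\{0,1\}^3$, and let its only collisions be $(000,110)$ and $(100,111)$. The graph $G^1_\cL(f)$ is a path, so $f$ is not separable. All projections to proper subsets are injective. Suppose that $P(100)\ge P(110)$. Then, as side information about $X_1$, the value $f(X_\cL)$ is at least as good as $(X_2,X_3)$: the former confuses $000$ with $110$, and the latter confuses $000$ with the point $100$, which is at least as likely. If instead $P(110)\ge P(100)$, the same reasoning applies to $X_3$. Theorem~\ref{thm:converse} and Lemma~\ref{lem:transport} below turn this into a proof that $f\in\Fiid$.
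\end{example}

\begin{example}\label{ex:two}
Now let $\cX_1=\{0,1,2\}$, and let the only collisions be $(000,110)$ and $(200,211)$. Concentrate the source on these four points, and consider the two-letter blocks
\begin{align}
\bm a=(000,200),\qquad\bm b=(110,211).
\end{align}
They have the same function values, and they differ at every terminal. Let each terminal $\ell$ reveal its block, except that it does not distinguish $\bm a_\ell$ from $\bm b_\ell$. Among blocks made of the four likely points, only $\bm a$ and $\bm b$ are then confused. A K\"orner-Marton code of very small rate removes the unlikely confusions, and the bit that distinguishes $\bm a$ from $\bm b$ is never sent. Theorem~\ref{thm:direct} below confirms that $f\notin\Fiid$.
\end{example}

The scheme of Example~\ref{ex:two} fails in Example~\ref{ex:one} because the points of one collision imitate a part of the other. For instance, $(000,100)$ looks like $(000,110)$ to terminal $1$, and the other terminals see no change. We shall show that such imitations can be avoided when there are polynomially many collisions to choose from. When collisions are scarce, imitations can be arranged to encode a quantified formula.

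\section{General Results}\label{sec:general}

\begin{definition}[Degraded Cut]
Fix $P$ and $\cA$. A nonempty set $\cB\subsetneq\cA$ is a \emph{degraded cut} of $\cA$ if some channel with input $(f_\cA(X_\cA),X_{\cA^c})$ produces an output $\tilde X$ such that $(X_\cB,\tilde X)$ has the same distribution as $(X_\cB,X_{\cB^c})$.
\end{definition}

\begin{theorem}\label{thm:converse}
Let $P$ be positive. Suppose that, for every nonempty $\cA\subseteq\cL$, either $f_\cA$ is injective or $\cA$ has a degraded cut. Then $\cR(P|f)=\cR_{\mathsf{SW}}(P)$.
\end{theorem}

The next definition makes the notion of imitation precise.

\begin{definition}[Realization]
A \emph{pattern on $\cA$} is a vector $\sigma\in\{-1,0,1\}^L$ that vanishes outside $\cA$. A pair $(y,z)$ of points, possibly equal, \emph{realizes $\sigma$ on} a pair $(a,b)$ if, for every $\ell\in\cL$,
\begin{align}
\begin{cases}
(y_\ell,z_\ell)=(a_\ell,b_\ell)&\text{when }\sigma_\ell=1,\\
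(y_\ell,z_\ell)=(b_\ell,a_\ell)&\text{when }\sigma_\ell=-1,\\
y_\ell=z_\ell&\text{when }\sigma_\ell=0.
\end{cases}
\end{align}
\end{definition}

\begin{remark}\label{rem:real}
We shall use three immediate consequences.
\begin{enumerate}
\item If $y_\ell\ne z_\ell$, then $\ell\in\cD(a,b)$ and $\{y_\ell,z_\ell\}=\{a_\ell,b_\ell\}$.
\item If $y=z$, then $\sigma$ vanishes on $\cD(a,b)$. If $\{y,z\}=\{a,b\}$, then $\sigma$ is constant on $\cD(a,b)$.
\item If $\sigma$ is constant on a set $\cC$, then $y_\cC\in\{z_\cC,a_\cC,b_\cC\}$ and $z_\cC\in\{y_\cC,a_\cC,b_\cC\}$.
\end{enumerate}
\end{remark}

\begin{definition}[Rigid Sequence]
Let $(a^1,b^1),\ldots,(a^m,b^m)$ be disjoint $\cA$-collisions, $m\ge1$, and put $\cS_j=\{a^1,b^1,\ldots,a^j,b^j\}$. The sequence is \emph{rigid} if, for every pattern $\sigma$ on $\cA$ that is not constant on $\cA$, there is a $j$ such that no pair of points of $\cS_j$ realizes $\sigma$ on $(a^j,b^j)$.
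\end{definition}

\begin{theorem}\label{thm:direct}
If $f$ has a rigid sequence of $\cA$-collisions for some $\cA$, then there is a positive $P$ for which a sum rate below $H(X_\cL)$ is achievable. In particular, $f\notin\Fiid$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:converse}}

Take a sequence of codes with vanishing error probability, and put
\begin{align}
\Delta(\cA)=H(X_\cA^n|M_\cA,X_{\cA^c}^n).
\end{align}
Since
\begin{align}
\sum_{\ell\in\cA}\log|\mathcal{M}_\ell|\ge H(M_\cA|X^n_{\cA^c})=nH(X_\cA|X_{\cA^c})-\Delta(\cA),
\end{align}
it suffices to show that $\Delta(\cA)=o(n)$ for every nonempty $\cA$. We use induction on $|\cA|$. Let $W_i=(f_\cA(X_{\cA,i}),X_{\cA^c,i})$. Lemma~\ref{lem:informative} in the appendix gives
\begin{align}\label{eq:informative}
H(W^n|M_\cA,X^n_{\cA^c})=o(n).
\end{align}
This settles the case in which $f_\cA$ is injective.

Otherwise, let $\cB$ be a degraded cut of $\cA$. By the chain rule and \eqref{eq:informative},
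\begin{align}
\Delta(\cA)&=H(X_\cB^n|M_\cA,X^n_{\cA^c})+\Delta(\cA\setminus\cB)\\
&\le H(X_\cB^n|M_\cB,W^n)+\Delta(\cA\setminus\cB)+o(n).
\end{align}
Pass $W^n$ through the degrading channel letter by letter to obtain $\tilde X^n$. Then $(X_\cB^n,M_\cB,\tilde X^n)$ is distributed as $(X_\cB^n,M_\cB,X^n_{\cB^c})$. Data processing gives
\begin{align}
H(X_\cB^n|M_\cB,W^n)\le H(X_\cB^n|M_\cB,\tilde X^n)=\Delta(\cB).
\end{align}
Both $\Delta(\cB)$ and $\Delta(\cA\setminus\cB)$ are $o(n)$ by induction. \qed

\subsection{Proof of Theorem \ref{thm:direct}}

\paragraph*{The source and the two blocks}
Put $w_j=(3m)^j$. Define $w(a^j)=w(b^j)=w_j$, and $w(x)=w_{m+1}$ for all other points. For $0<\epsilon<1$, let $P(x)=\epsilon^{w(x)}/C_\epsilon$, where $C_\epsilon\le|\cX_\cL|$ is the normalizing constant. Extend $w$ additively to blocks.

Let $k_j=w_m/w_j$ and $k=2\sum_jk_j$. Form two blocks $\bm a,\bm b\in\cX_\cL^k$ whose pair of letters is $(a^j,b^j)$ at $k_j$ positions and $(b^j,a^j)$ at $k_j$ positions, for each $j$. Then
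\begin{align}
w(\bm a)=w(\bm b)=\omega:=2mw_m,\qquad P^k(\bm a)=P^k(\bm b)=p:=\epsilon^{\omega}/C_\epsilon^k .
\end{align}
We have $\bm a_\ell\ne\bm b_\ell$ for every $\ell\in\cA$. This is clear if $|\cA|=1$. If $|\cA|\ge2$ and $\bm a_\ell=\bm b_\ell$, the indicator vector of $\{\ell\}$ would be realized on every $(a^j,b^j)$ by $(a^j,a^j)$, contrary to rigidity.

\paragraph*{The local maps}
For $\ell\in\cA$, let $U_\ell$ equal $X_\ell^k$, except that both $\bm a_\ell$ and $\bm b_\ell$ are replaced by one new symbol. Let $T_\ell=\mathbf 1[X_\ell^k=\bm b_\ell]$. For $\ell\notin\cA$, let $U_\ell=X_\ell^k$. Fix $\ell_0\in\cA$, and put
\begin{align}
U=(U_\ell:\ell\in\cL),\qquad Z=(T_\ell-T_{\ell_0}\bmod 3:\ell\in\cA).
\end{align}

Consider two blocks $\bm y,\bm z$ with the same value of $U$. Define a pattern on $\cA$ by $\sigma_\ell=T_\ell(\bm z)-T_\ell(\bm y)$. At every position, the letters of $(\bm y,\bm z)$ realize $\sigma$ on the letters of $(\bm a,\bm b)$. The two blocks have the same value of $Z$ exactly when $\sigma$ is constant on $\cA$.

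If $\sigma$ is constant on $\cA$, then either $\bm y=\bm z$, or $\{\bm y_\cA,\bm z_\cA\}=\{\bm a_\cA,\bm b_\cA\}$ and $\bm y_{\cA^c}=\bm z_{\cA^c}$. In both cases, $\bm y$ and $\bm z$ have the same function values. Hence $(U,Z)$ determines the function values on every block.

If $\sigma$ is not constant on $\cA$, take the index $j$ given by rigidity. At each of the $2k_j$ corresponding positions, one of the two letters lies outside $\cS_j$. Therefore $w(\bm y)+w(\bm z)\ge2k_jw_{j+1}=3\omega$, and so
\begin{align}\label{eq:light}
\max\{w(\bm y),w(\bm z)\}\ge\omega+1 .
\end{align}

\paragraph*{The rate}
Estimate $Z$ from $U$ by its value on a most probable block consistent with $U$. By \eqref{eq:light}, every block on which this estimate is wrong has probability at most $\epsilon p$. The error probability is thus at most $|\cX_\cL|^k\epsilon p$. Let $\epsilon\to0$ with $k$ fixed. Since $\log(1/p)=O(\log(1/\epsilon))$, Fano's inequality gives
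\begin{align}
H(Z|U)=O\big(p\,\epsilon\log(1/\epsilon)\big).
\end{align}
On the other hand, $\bm a$ and $\bm b$ are equally likely and have the same value of $U$, so $H(X_\cL^k|U)\ge2p$. For small $\epsilon$, we obtain
\begin{align}\label{eq:gain}
H(U)+L\,H(Z|U)\le kH(X_\cL)-2p+L\,H(Z|U)<kH(X_\cL).
\end{align}

Fix such an $\epsilon$, and code over many independent blocks as in \cite{AH}. The terminals convey $U$ by SW coding, at sum rate $H(U)$ per block. We also use the standard fact that a uniformly random linear map over $\mathbb F_3$ of rate above $H(S|U)$ allows an i.i.d.\ $\mathbb F_3$-valued source $S$ to be recovered with side information $U$, with vanishing average error probability \cite{Csi}. By the union bound, one linear map of any rate above $H(Z|U)$ works for all components of $Z$. Every terminal $\ell\in\cA$ applies this map to its sequence of values $T_\ell$. The decoder subtracts the results and recovers $Z$, and hence the function values. The sum rate per block is arbitrarily close to the left side of \eqref{eq:gain}. Fewer than $k$ leftover symbols are sent without coding. \qed

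\section{Classification up to Polynomially Many Inputs}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $L\ge2$, and let the alphabets be arbitrary finite sets.
\begin{enumerate}
\item Every separable function belongs to $\Fiid$.
\item If $f\in\Fiid$, there is a set $\cE$ of at most $300L^{18}$ inputs such that $f^\cE$ is separable.
\end{enumerate}
\end{theorem}

The first part is a variant of the recursion in \cite{Wat}. The second part follows from the next theorem.

\begin{theorem}\label{thm:abundant}
Let $K=300L^{16}$. If $G_\cA^K(f)$ is connected for some $\cA$ with $|\cA|\ge2$, then $f\notin\Fiid$.
\end{theorem}

In particular, the classification is exact whenever the connectivity of the graphs does not depend on a few collisions.

\begin{corollary}\label{cor:exact}
Let $K=300L^{16}$, and suppose that $G_\cA^K(f)$ is connected for every $\cA$ for which $G^1_\cA(f)$ is connected. Then $f\in\Fiid$ if and only if $f$ is separable.
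\end{corollary}

\subsection{Proof of Theorem \ref{thm:abundant}}

We construct a rigid sequence of $\cA$-collisions at random. Take a spanning tree of $G_\cA^K(f)$, with edges $\{u_k,v_k\}$, $1\le k\le|\cA|-1$. For each $k$, fix a family $\cP_k$ of $K$ disjoint $\cA$-collisions whose difference sets contain $u_k$ and $v_k$. Put
\begin{align}
K_1=4L^4,\qquad K_2=18L^7 .
\end{align}
A collision is \emph{centered at} a point $\gamma$ if its two points agree with $\gamma$ outside its difference set. Call $k$ \emph{concentrated} if at least $K_2$ members of $\cP_k$ are centered at one point $\gamma^k$, and \emph{spread} otherwise.

\paragraph*{Step 1: Sampling}
For each $k$, we draw an ordered list of collisions, called \emph{unit $k$}. We write $\cC_k$ for the union of their difference sets. All draws are independent.

If $k$ is spread, unit $k$ is one uniformly random member of $\cP_k$.

If $k$ is concentrated, we first thin out $\cP_k$ as follows.
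\begin{enumerate}
\item Keep only the collisions centered at $\gamma^k$.
\item Split $\cX_{u_k}$ into two sides so that at least half of these collisions have their two symbols at $u_k$ on different sides. A random split does this on average. Keep those collisions, and order each as $(a,b)$ with $a_{u_k}$ on the first side.
\item Keep a largest class in which the Hamming distances $d_H(a,\gamma^k)$ and $d_H(b,\gamma^k)$ are both constant. At least $K_2/(2(L+1)^2)\ge LK_1$ collisions remain.
\item While some terminal lies in at least one but fewer than $K_1$ of the remaining difference sets, delete the collisions whose difference sets contain it. This deletes fewer than $LK_1$ collisions in total.
\end{enumerate}
The remaining family is nonempty. Let $\cC_k$ be the union of its difference sets. For each $\ell\in\cC_k$, draw uniformly one of the at least $K_1$ remaining collisions that differ at $\ell$. These draws form unit $k$. The union of their difference sets is $\cC_k$, which in this case is not random.

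In total, we have drawn fewer than $L^2$ collisions and fewer than $2L^2$ points.

\paragraph*{Step 2: Two properties of the sample}
For a spread $k$, let $\Gamma_k$ be the set of all points that equal
\begin{align}\label{eq:gamma}
z\ \text{ outside }\cC_j,\qquad x\ \text{ on }\cC_j\cap\cC_{j'},\qquad z'\ \text{ on }\cC_j\setminus\cC_{j'},
\end{align}
where $j,j'\ne k$ and $x,z,z'$ are points of units other than $k$. This set is independent of unit $k$, contains all points of the other units, and has at most $L^2(2L^2)^3=8L^8$ elements. We claim that, with positive probability, both of the following hold.
\begin{enumerate}
\item[(P1)] If $k$ is concentrated, no point of a draw in unit $k$ agrees on $\cC_k$ with a point of any other draw, in the same unit or in another.
\item[(P2)] If $k$ is spread, the collision of unit $k$ is not centered at any point of $\Gamma_k$.
\end{enumerate}
For (P1), the points of a concentrated unit $k$ equal $\gamma^k$ outside $\cC_k$. Given the other draws, a draw therefore has to avoid fewer than $2L^2$ specific points. It is uniform over at least $K_1$ disjoint collisions. So (P1) fails with probability less than $L^2\cdot2L^2/K_1=1/2$. For (P2), each point is a center of fewer than $K_2$ members of $\cP_k$. So (P2) fails with probability at most $L\cdot8L^8K_2/K<1/2$.

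Fix a sample with both properties. Its collisions are disjoint, by (P1), (P2) and the fact that a collision is centered at each of its own points.

\paragraph*{Step 3: A single unit}
Let $(a,b)$ be a collision of unit $k$. Let $\sigma$ be constant on the difference set of each earlier collision of that unit. We claim that if $\sigma$ is realized on $(a,b)$ by points $y,z$ taken from $(a,b)$ and these earlier collisions, then $\sigma$ is constant on $\cD(a,b)$.

For a spread unit, this is Remark~\ref{rem:real}. For a concentrated unit, let $\cC'$ be the union of $\{u_k\}$ and the earlier difference sets. All of these sets contain $u_k$, so $\sigma$ is constant on $\cC'$. The points under consideration have distinct restrictions to $\cC'$:
\begin{itemize}
\item The earlier points are distinct, and all of them equal $\gamma^k$ outside $\cC'$.
\item The points $a$ and $b$ differ at $u_k$.
\item Suppose that $x\in\{a,b\}$ agrees on $\cC'$ with an earlier point $x'$. Their symbols at $u_k$ are on the same side, so $d_H(x,\gamma^k)=d_H(x',\gamma^k)$. Since $x'$ equals $\gamma^k$ outside $\cC'$, so does $x$. Then $x=x'$, contrary to disjointness.
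\end{itemize}
It follows that $y=z$ if $\sigma$ vanishes on $\cC'$, and that $\{y,z\}=\{a,b\}$ otherwise. Remark~\ref{rem:real} proves the claim.

\paragraph*{Step 4: Some unit can be placed last}
Let $\cJ$ be a nonempty set of indices. Call $j\in\cJ$ \emph{blocked in $\cJ$} if there are a collision $e$ of unit $j$ and a pattern $\sigma$ such that:
\begin{itemize}
\item $\sigma$ is not constant on $\cD(e)$;
\item $\sigma$ is constant on each earlier difference set of unit $j$, and on each $\cC_k$ with $k\in\cJ\setminus\{j\}$;
\item $\sigma$ is realized on $e$ by two points taken from $e$, the earlier collisions of unit $j$, and the units in $\cJ\setminus\{j\}$.
\end{itemize}
We show that some $j\in\cJ$ is not blocked. Suppose otherwise, and choose for each $j$ a collision $e_j$, a pattern $\sigma^j$ and a realizing pair, which we call \emph{pair $j$}. Its two points are distinct and agree outside $\cC_j$. We make three observations.

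First, pair $j$ does not lie within unit $j$, by Step 3.

Second, pair $j$ has no point in a concentrated unit $k\ne j$. Since $\sigma^j$ is constant on $\cC_k$, such a point would agree on $\cC_k$ with a point of $e_j$ or with its partner in the pair. The two points of one draw in unit $k$ differ on $\cC_k$, so either case contradicts (P1).

Third, pair $j$ is not the collision of a spread unit $k\ne j$. Otherwise $\cC_k\subseteq\cC_j$, whereas $\sigma^k$ is constant on $\cC_j$ and not on $\cC_k$.

Thus each of the $|\cJ|$ pairs meets two different units of $\cJ$. Hence some unit $k$ meets two pairs $j\neq j'$, and by the second observation $k$ is spread. Write these pairs as $\{y,z\}$ and $\{y',z'\}$, with $y,y'$ in unit $k$ and $z,z'$ outside it.

If $j=k$, then $y$ and $z$ agree outside $\cC_k$. The collision of unit $k$ is then centered at $z$, contrary to (P2). The case $j'=k$ is the same.

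Now let $j,j'\ne k$. We have $y=z$ outside $\cC_j$, $y'=z'$ outside $\cC_{j'}$, and $y=y'$ outside $\cC_k$. Moreover, $\sigma^j$ is constant on $\cC_{j'}$. So $y$ agrees on $\cC_{j'}$ with a point $x$ that is either $z$ or a point of $e_j$. Therefore $y$ agrees outside $\cC_k$ with the point \eqref{eq:gamma}. This again contradicts (P2).

\paragraph*{Step 5: The rigid sequence}
Start with the set of all indices. Choose an index that is not blocked, place its unit last, remove it, and repeat. Concatenate the units in the resulting order.

Let $\sigma$ be a pattern that is not constant on $\cA$. It takes different values at the two ends of some tree edge, so it is not constant on some difference set in the sequence. Let $e$ be the first collision for which this happens, and let $j$ be its unit. For each earlier unit $k$, all difference sets contain $u_k$, so $\sigma$ is constant on $\cC_k$. Since $j$ was not blocked when it was removed, no pair of points from the sequence up to $e$ realizes $\sigma$ on $e$. The sequence is therefore rigid, and Theorem~\ref{thm:direct} applies. \qed

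\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:exact}}

Let $f$ be separable and $|\cA|\ge2$. Split $\cA$ into nonempty sets $\cB,\cC$ with no edge of $G^1_\cA(f)$ between them. Any two elements of one level set of $f_\cA$ agree on $\cB$ or on $\cC$. If two of them differ on $\cB$, they agree on $\cC$. Every other element then differs on $\cB$ from one of the two, so it also agrees with them on $\cC$. Thus each level set is constant on $\cB$ or on $\cC$. Consequently, $X_\cB$ and $X_{\cB^c}$ are conditionally independent given $(f_\cA(X_\cA),X_{\cA^c})$, for every $P$. So $\cB$ is a degraded cut, and Theorem~\ref{thm:converse} proves the first part.

Now let $f\in\Fiid$. Every $f_{\{\ell\}}$ is injective, because a single $\{\ell\}$-collision would be a rigid sequence. By Theorem~\ref{thm:abundant}, $G^K_\cA(f)$ is disconnected whenever $|\cA|\ge2$. Together with the first part, this proves Corollary~\ref{cor:exact}.

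Starting from $\cL$, split each current set $\cA$ with $|\cA|\ge2$ into nonempty sets $\cB,\cC$ with no edge of $G^K_\cA(f)$ between them, until only singletons remain. At each split, and for each $u\in\cB$ and $v\in\cC$, take a maximal disjoint family of $\cA$-collisions that differ at both $u$ and $v$. It has fewer than $K$ members. Put all of its points into $\cE$. Each pair of terminals is separated exactly once, so
\begin{align}
|\cE|\le2K\binom L2\le300L^{18}.
\end{align}

Since $f^\cE$ refines $f$, its projections to single terminals are injective. Let $|\cA'|\ge2$. Let $\cA$ be the smallest set in the splitting that contains $\cA'$, and let $\cB,\cC$ be its two parts. Both parts meet $\cA'$. An $\cA'$-collision of $f^\cE$ is an $\cA$-collision of $f$ that avoids $\cE$. By maximality of the chosen families, it cannot differ both in $\cB$ and in $\cC$. Hence $G^1_{\cA'}(f^\cE)$ is disconnected, and $f^\cE$ is separable. \qed

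\section{Hardness of the Exact Classification}\label{sec:hard}

A list of disjoint pairs in $\{0,1\}^L$ specifies a function, up to the names of its values: the listed pairs are its only $\cL$-collisions.

\begin{theorem}\label{thm:hard}
The following problem is $\Pi_2^p$-hard under polynomial-time many-one reductions: given $L$ and a list of at most $L$ disjoint pairs in $\{0,1\}^L$, decide whether the function that it specifies belongs to $\Fiid$. It remains so for functions that become separable when a single input is isolated.
\end{theorem}

Since $\Pi_2^p$ contains both $\mathsf{NP}$ and $\mathsf{coNP}$, we obtain the following.

\begin{corollary}
Unless $\mathsf{NP}=\mathsf{coNP}$, the problem of Theorem~\ref{thm:hard} is in neither $\mathsf{NP}$ nor $\mathsf{coNP}$.
\end{corollary}

We shall find degraded cuts by comparing the probabilities of single points.

\begin{lemma}\label{lem:transport}
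Let $f$ be specified by a list of disjoint pairs, and let $\emptyset\ne\cB\subsetneq\cL$. Call a listed pair $(a,b)$ \emph{active} if $a_\cB\ne b_\cB$. Suppose that $\pi$ is an injective map from the points of the active pairs to $\cX_\cL$ such that
\begin{align}
\pi(x)_\cB=x_\cB,\qquad P(\pi(x))\ge P(x),\qquad\pi(a)_{\cB^c}=\pi(b)_{\cB^c}
\end{align}
for all such points $x$ and all active pairs $(a,b)$. Then $\cB$ is a degraded cut of $\cL$.
\end{lemma}

\paragraph*{Proof}
Put $\rho(y)=P(y)-P(x)$ if $y=\pi(x)$, and $\rho(y)=P(y)$ if $y$ is not in the image of $\pi$. Then $\rho\ge0$. On the function value of an active pair $(a,b)$, let the channel output $\pi(a)_{\cB^c}$. Any other function value determines $x_\cB$, and the channel then outputs $c$ with probability proportional to $\rho(x_\cB,c)$. The sum $\sum_c\rho(x_\cB,c)$ is exactly the probability that $X_\cB=x_\cB$ and $X_\cL$ lies in no active pair. So the two cases contribute $P-\rho$ and $\rho$, respectively, to the distribution of $(X_\cB,\tilde X)$. \qed

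\subsection{The Reduction}

It is $\Pi_2^p$-complete to decide, for a 3-CNF formula with a designated set of \emph{universal} variables, whether every assignment to those variables extends to a satisfying assignment \cite{Sto,Wra}. We call such an instance \emph{true} if the answer is yes. For each universal variable $u$, add a new non-universal variable $\bar u$ and the clauses $u\vee\bar u$ and $\neg u\vee\neg\bar u$. We may assume that there is at least one clause, that no clause is empty, and that every variable occurs in a clause.

The binary terminals are divided into \emph{groups} of $r$ terminals each, where $r\ge4$ is even. There are $c$ \emph{core} groups: $\gF$, $\gT$, and one for each variable. They are numbered $1,\ldots,c$, with $\gF$ first. There are also \emph{guard} groups, introduced below.

A listed point carries one word of length $r$ in each group. The symbols named below stand for distinct words of even weight, other than $0^r$ and $1^r$. We take $r$ to be the least even integer, at least $4$, for which there are enough such words. Unless stated otherwise, every guard group carries the symbol $\mathsf{off}$.

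Each clause and each universal variable is a \emph{gadget} $j$, with two \emph{plain} symbols $0_j,1_j$ of its own. For a set $I$ of core groups, $[I]_j$ denotes the point with $1_j$ in the groups of $I$ and $0_j$ in the other core groups. The list consists of four kinds of pairs.
\begin{enumerate}
\item \emph{Clause pairs.} For a clause $j$, let $D_j$ consist of $\gF$, $\gT$ and the variables of the clause. List $([\emptyset]_j,[D_j]_j)$.

\item \emph{Switch pairs.} For a universal variable $u$ with gadget $j$, list
\begin{align}
\big([\emptyset]_j,\,[u,\gF]_j\big)\qquad\text{and}\qquad\big([u]_j,\,[u,\gF,\bar u]_j\big).
\end{align}
We call them the pair of $u$ and the pair of $\bar u$. They differ in the groups $\{u,\gF\}$ and $\{\bar u,\gF\}$, respectively, and form a copy of Example~\ref{ex:one}.

\item \emph{Link pairs.} Consider a clause $j$ and an assignment to its variables that satisfies it. Let $\tau\subseteq D_j$ consist of $\gT$ and the true variables. Obtain two \emph{tagged} points $y^{j,\tau}$ and $z^{j,\tau}$ from $[\emptyset]_j$ and $[\tau]_j$ by writing a new symbol $t_{j,\tau}$ in group $\gF$.

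Build one \emph{chain} from $y^{j,\tau}$ to $[\emptyset]_j$, and one from $z^{j,\tau}$ to $[D_j]_j$. A chain $p_0,\ldots,p_{2c}$ has a new symbol $s$ of its own. Its first $c$ steps overwrite the core groups $1,\ldots,c$ of the starting point by $s$, one at a time. Its next $c$ steps overwrite them by the symbols of the target, in the same order.

Each step $(p,q)$ of each chain has its own guard group $g$, which we say is \emph{attached} to the core group changed in that step. List $(p,q^g)$, where $q^g$ is $q$ with the symbol $\mathsf{on}$ in group $g$.

\item \emph{Tie pairs.} For each group, core or guard, list the two points that have $0^r$ and $1^r$ in that group and the symbol $*$ in all other groups.
\end{enumerate}

The \emph{marks} of a listed point are the positions and values of its words other than plain symbols and $\mathsf{off}$. The inner points of a chain carry $s$ on distinct nonempty sets of groups, and each guard is $\mathsf{on}$ at exactly one listed point. This gives the following property.
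\begin{enumerate}
\item[(M)] Two distinct listed points with the same marks are either $y^{j,\tau}$ and $z^{j,\tau}$ for some $j,\tau$, or are both unmarked. The unmarked points are those of the clause and switch pairs.
\end{enumerate}
The listed pairs are disjoint, and the list can be written down in polynomial time. There are at most three times as many pairs as groups, hence at most $L$ pairs. Let $f$ be the function that the list specifies.

Every projection $f_\cA$ with $\cA\subsetneq\cL$ is injective. Otherwise, some $x_\cA$ would give a listed point for every choice of $x_{\cA^c}$, whereas all listed points have even weight. If we isolate one point of a link pair, no collision joins its guard to another group. The resulting function is therefore separable.

It remains to prove that $f\in\Fiid$ if and only if the instance is true.

\subsection{Proof of the ``If'' Part}

Suppose that the instance is true, and fix a positive $P$. By Theorem~\ref{thm:converse}, it suffices to find a degraded cut of $\cL$. We use Lemma~\ref{lem:transport}, with $\pi(x)=x$ wherever nothing else is specified.

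Suppose first that some step $(p,q)$ of a chain has $P(q)\ge P(p)$. Let $\cB$ be its guard group $g$. The active pairs are $(p,q^g)$ and the tie pair of $g$. The choice $\pi(p)=q$ satisfies the lemma.

Otherwise, probabilities decrease along every chain, so that
\begin{align}\label{eq:forced}
P(y^{j,\tau})>P([\emptyset]_j),\qquad P(z^{j,\tau})>P([D_j]_j)\qquad\text{for all }j,\tau .
\end{align}
Set a universal variable $u$, with gadget $j$, to true exactly when $P([u]_j)\ge P([u,\gF]_j)$. Extend this to a satisfying assignment. Let $\cB$ be the union of $\gT$, the groups of the true variables, and all guards attached to these groups. Then $\gF$ lies outside $\cB$. We go through the active pairs.
\begin{itemize}
\item An active link or tie pair differs only inside $\cB$, and $\pi$ fixes its points.
\item For a clause $j$, let $\tau$ be the set of groups of $D_j$ that lie in $\cB$. Put $\pi([\emptyset]_j)=y^{j,\tau}$ and $\pi([D_j]_j)=z^{j,\tau}$. The required inequalities are \eqref{eq:forced}.
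\item If $u$ is true, only the pair of $u$ is active in its switch, and we put $\pi([u,\gF]_j)=[u]_j$. If $u$ is false, only the pair of $\bar u$ is active, and we put $\pi([u]_j)=[u,\gF]_j$. The required inequality holds by the choice of the assignment.
\end{itemize}
In each case, $\pi$ preserves the coordinates in $\cB$, and the two images agree outside $\cB$. The images of the moved points are distinct and belong to inactive pairs. For a tagged point, this is because the first step of its chain changes $\gF$. Hence $\pi$ is injective, and $\cB$ is a degraded cut. \qed

\subsection{Proof of the ``Only If'' Part}

Suppose that an assignment $\xi$ to the universal variables has no satisfying extension, and give each $\bar u$ the value opposite to that of $u$. Form the following sequence of $\cL$-collisions:
\begin{enumerate}
\item all tie pairs;
\item all link pairs, with each chain taken from its start to its end;
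\item all clause pairs;
\item for each universal $u$, the pair of whichever of $u,\bar u$ is false.
\end{enumerate}
Suppose that a pattern $\sigma$ is realized on every pair of the sequence by points from the sequence up to that pair. We show that $\sigma$ is constant. The sequence is then rigid, and Theorem~\ref{thm:direct} gives $f\notin\Fiid$.

\paragraph*{Within a group}
A realizing pair for the tie pair of a group consists of tie points that agree outside that group. So its points are equal, or they form that tie pair. By Remark~\ref{rem:real}, $\sigma$ is constant on each group. We write $\sigma_g$ for its value on group $g$. From now on, in any group where a realizing pair differs, it carries the same two symbols as the collision.

\paragraph*{The core groups}
Consider distinct points that realize $\sigma$ on the clause or switch pair of gadget $j$. They differ only by exchanging $0_j$ and $1_j$. So they have the same marks, and both contain a plain symbol of gadget $j$. By (M), they are the collision itself, or they are $y^{j,\tau}$ and $z^{j,\tau}$ for some $\tau$. Here we use that only one pair of each switch is in the sequence. It follows that:
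\begin{itemize}
\item on each $D_j$, the pattern $\sigma$ is constant or is plus or minus the indicator of one of the sets $\tau$;
\item $\sigma_v=\sigma_\gF$ for the false variable $v\in\{u,\bar u\}$ of each switch.
\end{itemize}
Suppose that $\sigma_\gT\ne\sigma_\gF$. Then $\sigma$ is constant on no $D_j$, so $\sigma_\gF=0$. Setting a variable $v$ to true exactly when $\sigma_v\ne0$ satisfies every clause. By the second item and the clauses relating $u$ and $\bar u$, this assignment extends $\xi$, which is impossible. Hence $\sigma_\gT=\sigma_\gF$. Then $\sigma$ is constant on every $D_j$, and so it has a single value $\theta$ on all core groups.

\paragraph*{The guard groups}
Let $(y,z)$ realize $\sigma$ on a link pair $(p,q^g)$. The point $q$ belongs to the next link pair or to a clause pair, so it has not yet appeared in the sequence.

If $\sigma_g\ne0$, one of $y,z$ has $\mathsf{on}$ in group $g$ and is therefore $q^g$. The other is $p$ or $q$, hence $p$. So $\sigma_g=\theta$.

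If $\sigma_g=0$ and $\theta\ne0$, then $y$ and $z$ agree with $p$ and $q$, in some order, on all core groups. In particular, they are distinct and are not tie points. They also agree with each other on all guard groups. Each guard is $\mathsf{on}$ at only one listed point, so all their guards are $\mathsf{off}$. Then $\{y,z\}=\{p,q\}$, which is impossible.

Thus $\sigma_g=\theta$ for every guard, and $\sigma$ is constant. This completes the proof of Theorem~\ref{thm:hard}. \qed

\section{Conclusion}\label{sec:conclusion}

For any number of terminals, conditional independence describes the class $\Fiid$ up to polynomially many inputs. The exact membership problem is nevertheless $\Pi_2^p$-hard in the list description, even for binary functions that are one input away from being separable.

Several questions remain. We have not optimized the bound $300L^{18}$. Example~\ref{ex:one} shows that it cannot be replaced by zero, but we do not know whether it must grow with $L$. Theorem~\ref{thm:hard} says nothing about complexity measured by the size of the full function table. Finally, we do not know whether membership in $\Fiid$ is decidable for general $L$.

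\appendix

The following lemma is the symbol replacement argument of \cite{KW16,Wat}, stated in terms of entropy.

\begin{lemma}\label{lem:informative}
Let $P$ be positive, and consider codes for $f$ with error probability $\varepsilon_n\to0$. Then, for every $\cA\subseteq\cL$,
\begin{align}
H\big(f_\cA(X_{\cA,1}),\ldots,f_\cA(X_{\cA,n})\,\big|\,M_\cA,X^n_{\cA^c}\big)=o(n).
\end{align}
\end{lemma}

\paragraph*{Proof}
Let $p_{\min}=\min_xP(x)$. Fix a position $i$ and $c\in\cX_{\cA^c}$, and replace $X_{\cA^c,i}$ by $c$. The distribution of the modified block is pointwise at most $P^n/p_{\min}$. So the decoder errs on it with probability at most $\varepsilon_n/p_{\min}$. All messages for the modified block can be computed from $(M_\cA,X^n_{\cA^c})$. Running the decoder for every $c$ gives an estimate of $f_\cA(X_{\cA,i})$ with error probability at most $\delta_n=|\cX_{\cA^c}|\varepsilon_n/p_{\min}$. For large $n$, Fano's inequality at each position bounds the entropy in question by $n\big(h(\delta_n)+\delta_n\log|\cX_\cA|\big)$. \qed

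\begin{thebibliography}{99}

\bibitem{AH} R.~Ahlswede and T.~S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.

\bibitem{Cover} T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{Csi} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~4, 1982.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{HK} T.~S. Han and K.~Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~1, 1987.

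\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{KW15} S.~Kuzuoka and S.~Watanabe, ``A dichotomy of functions in distributed coding: An information spectral approach,'' arXiv:1408.5971.

\bibitem{KW16} S.~Kuzuoka and S.~Watanabe, ``On distributed computing for functions with certain structures,'' arXiv:1602.08204.

\bibitem{NW} C.~Nair and Y.~N. Wang, ``On optimal weighted-sum rates for the modulo sum problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.

\bibitem{Sto} L.~J. Stockmeyer, ``The polynomial-time hierarchy,'' \emph{Theoret. Comput. Sci.}, vol.~3, no.~1, 1976.

\bibitem{TW} Y.~Tsujino and S.~Watanabe, ``The condition for structured coding to improve random coding in the binary modulo-sum problem,'' arXiv:2606.25570.

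\bibitem{Wat} S.~Watanabe, ``A classification of functions in multiterminal distributed computing,'' arXiv:1712.02985.

\bibitem{Wra} C.~Wrathall, ``Complete sets and the polynomial-time hierarchy,'' \emph{Theoret. Comput. Sci.}, vol.~3, no.~1, 1976.

\end{thebibliography}

\end{document}
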